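\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title[Asymptotic Observers of Finite State Systems]{Asymptotic Observers of Finite State Systems:\\ Order, Randomization and Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite state machine with unknown initial state is current state observable if its output determines its state after a finite transient. The standard observer of such a machine stores one bit for each of the $n$ states, although the state itself takes only $\log n$ bits. We ask whether an observer that only has to converge can be as small as the machine, as it can for linear systems. For deterministic observers the answer is negative. We construct strongly connected, current state observable machines with binary output for which $2^{cn}$ observer states are necessary, whatever transient and delay are allowed. A smaller deterministic device cannot even tell an execution that keeps visiting a critical state from one that never visits it. For randomized observers the answer is positive: every current state observable machine with unknown initial state and no silent states has an observer with $n$ states that converges almost surely on every execution. Finally, on the machines of the lower bound, the best worst-case expected convergence time with $m$ bits is $n^{2}/m$, up to a factor $O(\log^{2}n)$, for $3\log(n+1)\le m\le cn$.
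\end{abstract}

\maketitle

\section{Introduction}

An observable linear system has an observer of its own order, namely a copy of the system corrected by the output error \cite{Luen}. This observer does not compute the set of states that agree with the measurements. It starts from a wrong estimate and converges. The theory of finite state systems took another route. There, the observer stores the whole set of states that agree with the output (see e.g. \cite{Ram}, \cite{OW}, \cite{SLY}). The same construction is used for the discrete part of hybrid observers \cite{Bal} and for Boolean control networks \cite{FV}. If the system has $n$ states, this observer has $n$ bits of memory and up to $2^{n}$ states. A system with $b$ binary state variables thus gets an observer with $2^{b}$ of them.

De Santis and Di Benedetto \cite{DD} brought many observability and diagnosability properties into one framework. Its parameters are an initial transient, a delay, and the precision with which a visit to a critical set is located in time. They showed that these properties can be checked on pairs of states, so that verification does not need the exponential observer (see also \cite{Mas}). This leaves the question of whether the device that runs on line needs it.

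The transient gives a good reason to hope that it does not. Suppose that the initial state is unknown and that the output determines the state after finitely many steps. Then, after the transient, the standard observer visits at most $n$ states. All its other states serve a period in which no answer is required. Moreover, an observer that fails to identify the state can try again at any later time.

In this paper we settle the question for this class of systems, under the assumption that every state emits an output symbol. By the order of an observer we mean its number of bits of memory.
\begin{enumerate}
\item The worst-case order of a convergent deterministic observer is $\Theta(n)$ (Theorem \ref{th_det} and Corollary \ref{cor_det}). The lower bound holds for strongly connected machines with binary output, and for time-varying observers. It also holds for the detection of a single critical state, with any transient, delay and precision.
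\item Order $\log n$ is always enough for a randomized observer (Theorem \ref{th_rand}). This observer is a copy of the machine that jumps to a random state when the output contradicts it.
\item If the transient of the machine is $\tau\ge1$, a randomized observer of order $m$ can converge in expected time $O(\tau n\log n/m)$, for $3\log(n+1)\le m\le n$ (Theorem \ref{th_group}). On the machines of item (1), for which $\tau=O(n\log n)$, this is optimal up to a factor $O(\log^{2}n)$ as long as $m\le cn$ (Theorem \ref{th_time} and Corollary \ref{cor_time}).
\end{enumerate}
The upper bounds are elementary, and the main contribution is the two lower bounds.

Exponential bounds are known for other tasks. The size of the standard observer is studied in \cite{OW}, and Rintanen \cite{Rin} showed that diagnosers can need exponentially many states. Bounds of this kind follow easily when there is one question that the device must answer and that it cannot postpone, as in the index problem of communication complexity \cite{KNR}. Example \ref{ex_index} recalls the argument. It applies to randomized devices too, so by item (2) it cannot prove item (1). We have to keep the observer uncertain forever, in a machine where every long enough window of the output identifies the state.

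The closest result we know of is due to Kuperberg and Skrzypczak \cite{KS}. They proved that determinizing good-for-games co-B\"uchi automata, which may restart a guess finitely often, has exponential cost. Their automata permute the candidates, so two candidates can stay distinct forever. Observability forbids exactly this. Restarting after a contradiction goes back to the resilient observers of \cite{OW}, and resolving the choices of an automaton at random is studied in \cite{HPT}. The proof of item (3) borrows the entropy inequality and the idea of a hidden pointer into a long random string from the bounded storage model \cite{Mau}, \cite{NZ}, \cite{DM}.

The rest of the paper runs as follows. Section \ref{sec_def} defines observers and diagnosers. Section \ref{sec_fam} builds the machines used in both lower bounds. Section \ref{sec_main} contains the theorems. The examples of Section \ref{sec_ex} treat systems with known inputs and show which hypotheses are needed. The Appendix gives the binary encoding of the outputs.

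\textbf{Notations:} For integers $a$ and $b$, $[a,b]$ is the set of integers from $a$ to $b$. The cardinality of a set $S$ is $|S|$. The symbol $\log$ denotes the logarithm in base $2$, and $\ln$ the natural one. In asymptotic statements, $c$ and $C$ denote positive absolute constants.

\section{Observers, diagnosers and their relationships}\label{sec_def}

As in \cite{DD}, a Finite State Machine (FSM) is a tuple
\[
M=(X,X_{0},Y,H,\Delta),
\]
with finite state set $X$, initial states $X_{0}\subset X$, finite output set $Y$, output function $H:X\to Y$ and transition relation $\Delta\subset X\times X$. We write $n=|X|$. An execution is a finite or infinite sequence $x(1)x(2)\ldots$ with $x(1)\in X_{0}$ and $(x(t),x(t+1))\in\Delta$. Its output is $y(t)=H(x(t))$. Unless stated otherwise, we make the following assumptions.

\begin{description}
\item[Assumption 1] Every state has a successor, and no output is silent.
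\item[Assumption 2] The initial state is unknown, i.e. $X_{0}=X$.
\end{description}

By Assumption 2, every segment of an execution is an execution.

\begin{definition}\label{def_obs}
The FSM $M$ is \emph{current state observable} with transient $\tau$ if any two finite executions of length greater than $\tau$ that have the same output end in the same state.
\end{definition}

This is strong detectability in the terminology of \cite{SLY}. One can always take $\tau\le n^{2}$. Indeed, two executions longer than $n^{2}$ repeat a pair of states, and can then be made arbitrarily long without changing their last states.

\begin{definition}
An \emph{estimator} has a finite state set $Q$ and an initial state $q(0)$, possibly random. At step $t$ it draws $q(t)$ from a distribution determined by $t$, $q(t-1)$ and $y(t)$, and emits a value $G_{t}(q(t))$. Its \emph{order} is $\log|Q|$. It is \emph{deterministic} if it makes no random choice, and \emph{time-invariant} if its rules do not depend on $t$. It is an \emph{observer} if it emits values in $X\cup\{?\}$. It is a \emph{diagnoser} if it emits values in $\{0,1\}$, where $1$ is called an alarm.
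\end{definition}

Our lower bounds allow arbitrary dependence on $t$. The observers that we construct are time-invariant.

\begin{definition}
The \emph{convergence time} of an observer on an infinite execution $x$ is the least $T$ such that $G_{t}(q(t))=x(t)$ for all $t\ge T$, and is $\infty$ if there is no such $T$. The observer is \emph{asymptotic} if, on every infinite execution, $T$ is finite with probability one. Asymptotic observers \emph{with delay} $\delta$ are defined in the same way, with $x(t-\delta)$ in place of $x(t)$.
\end{definition}

Let $\Omega\subset X$ be a critical set. As in \cite{DD}, a visit to $\Omega$ is called a crossing. The next requirement is very weak on purpose.

\begin{definition}\label{def_diag}
A deterministic diagnoser is \emph{asymptotic} for $\Omega$ if it raises infinitely many alarms on every execution with infinitely many crossings, and finitely many alarms on every infinite execution with no crossing.
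\end{definition}

Consider a deterministic device that realizes eventual $\Omega$-diagnosability in the sense of \cite{DD}. After a transient, it signals every crossing within a bounded delay, and each of its signals lies within a bounded distance of a crossing. It therefore satisfies Definition \ref{def_diag}, whatever the values of the transient, the delay and the uncertainty radius.

\begin{proposition}\label{prop_rel}
$i)$ A current state observable FSM has a deterministic asymptotic observer of order at most $n$.

$ii)$ A deterministic asymptotic observer with any delay yields, for every $\Omega$, an asymptotic diagnoser of the same order.
\end{proposition}

\begin{proof}
For $i)$, store the set of last states of the executions that agree with the output, and emit its element when it is a singleton. For $ii)$, raise an alarm whenever the estimate belongs to $\Omega$.
\end{proof}

\section{A family of observable machines}\label{sec_fam}

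We first define a counter whose transitions carry letters. We then turn it into an FSM whose output spells those letters. Throughout, $N$ is a positive multiple of $8$.

\subsection{The counter $A_{N}$}

The alphabet has twelve letters: a \emph{slow} letter $\diamond$, ten \emph{fast} letters $(o,\beta)$ with $o\in[0,4]$ and $\beta\in\{0,1\}$, and a separator $\#$. A fast letter is \emph{marked} if $\beta=1$. Each letter $a\ne\#$ has a speed $v(a)$ and an offset $o(a)$. The slow letter has speed $2$ and offset $0$. The letter $(o,\beta)$ has speed $6$ and offset $o$. Hence
\begin{equation}\label{eq_gap}
v(a)-o(a)\ge2 .
\end{equation}

The states of $A_{N}$ are the integers in $[-N,N-1]$. For $a\ne\#$, put
\[
i\cdot a=
\begin{cases}
i+1 & \text{if } i\le-2,\\
o(a) & \text{if } i=-1,\\
i+v(a) & \text{if } i\ge0 \text{ and } i+v(a)<N,
\end{cases}
\qquad\qquad
i\cdot\#=i-N\quad\text{if } i\ge0 .
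\]
All other transitions are undefined. We say that the counter is \emph{in cell} $p\in[0,N-1]$ when its state is $p-N$. A \emph{round} is a word
\[
a_{N-1}\,a_{N-2}\cdots a_{l}\,\#,
\]
where $l\le N-1$ is an integer and no $a_{r}$ equals $\#$. We call $a_{p}$ the letter of cell $p$.

\begin{lemma}\label{lem_round}
A round can be read from cell $p$ if and only if $l\le p$ and the number
\begin{equation}\label{eq_round}
p'=o(a_{p})+\sum_{r=l}^{p-1}v(a_{r})
\end{equation}
is less than $N$. In that case it leads to cell $p'$, and $a_{p}$ is the only letter read from the state $-1$.
\end{lemma}

\begin{proof}
The counter needs $N-1-p$ letters to reach $-1$, and it cannot read $\#$ from a negative state. Hence $l\le p$ is necessary. The letter $a_{p}$ then leads to $o(a_{p})$, and each later letter before $\#$ adds its speed. These steps are all defined if and only if $p'<N$. Finally, $\#$ leads to $p'-N$.
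\end{proof}

\begin{lemma}\label{lem_local}
The counter $A_{N}$ is strongly connected. Two runs that read the same word of length at least $\theta=2N(\lceil\log N\rceil+1)$ end in the same state.
\end{lemma}

\begin{proof}
Every state leads to $-1$. From $-1$, an offset $0$ or $1$ followed by slow letters reaches every nonnegative state, and then $\#$ reaches every negative one.

No run reads $2N$ consecutive letters other than $\#$. So the word contains at least $\lceil\log N\rceil+1$ separators. If the two runs end in distinct states, they are distinct throughout, since $A_{N}$ is deterministic. Suppose that after one separator they are in cells $p_{1}<p_{2}$. By (\ref{eq_gap}) and (\ref{eq_round}), after the next separator their cells satisfy
\[
p_{2}'-p_{1}'=o(a_{p_{2}})-o(a_{p_{1}})+\sum_{r=p_{1}}^{p_{2}-1}v(a_{r})\ge2(p_{2}-p_{1}).
\]
After the last separator their distance is at least $N$, which is impossible.
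\end{proof}

\subsection{The machine $M_{N}$}

The next proposition is proved in the Appendix by a routine encoding.

\begin{proposition}\label{prop_M}
There are a code assigning $11$ bits to each letter, an FSM $M_{N}$ with $Y=\{0,1\}$ that satisfies Assumptions 1 and 2, and a state $\omega$ of $M_{N}$, with the following properties.

$i)$ $M_{N}$ is strongly connected, and its number $n$ of states satisfies $N\le n\le126N$.

$ii)$ $M_{N}$ is current state observable with transient $11(\theta+1)=O(n\log n)$.

$iii)$ Every run of $A_{N}$ gives an execution of $M_{N}$ whose output is the code of the word read. This execution visits $\omega$ during the code of a letter if and only if that letter is marked and is read from $-1$. Its state at the end of the code of a letter determines the next state of the run.
\end{proposition}

\subsection{A shift register inside the counter}

This subsection is used only in Section \ref{sec_time}. Put $w_{i}=(4\cdot5^{i}-2^{i})/3$. Then
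\begin{equation}\label{eq_w}
w_{0}=1,\qquad w_{i+1}=2w_{i}+4\cdot5^{i},\qquad w_{i}-4\sum_{h<i}w_{h}=2^{i}.
\end{equation}
Let $L\ge1$ be the largest integer with $w_{L}\le N$, and put $K=5^{L}$. Then $3N/20<K\le N$.

The integers in $[0,K-1]$ are called \emph{keys}. To the key $k=\sum_{i}d_{i}5^{i}$, written in base $5$, assign the cell $\pi(k)=\sum_{i}d_{i}w_{i}$. By the last identity in (\ref{eq_w}), the map $\pi$ is increasing and its values are less than $w_{L}\le N$.

Given a table $f:[0,K-1]\to[0,4]$ and a digit $z\in[0,4]$, define the round $W(f,z)$ as follows. Each cell $\pi(k)$ has the letter $(f(k),0)$, every other cell has the slow letter, and the round stops at $l=\pi(zK/5)$. This round has at least $K/5$ letters.

\begin{lemma}\label{lem_shift}
Let $k=zK/5+h$ with $0\le h<K/5$. Then $W(f,z)$ leads from cell $\pi(k)$ to cell $\pi(5h+f(k))$.
\end{lemma}

\begin{proof}
We have $\pi(k)=l+\pi(h)$. So there are $\pi(h)$ cells in $[l,\pi(k)-1]$, and exactly $h$ of them have a fast letter. Formula (\ref{eq_round}) gives $p'=f(k)+2\pi(h)+4h$. By (\ref{eq_w}), this equals $\pi(5h+f(k))$, which is less than $N$.
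\end{proof}

Thus a round removes the leading digit of the key and appends the table entry that the key points to.

\section{Main results}\label{sec_main}

We start with the lower bound for deterministic devices. We then construct small randomized observers, and finally we bound their speed.

\subsection{Deterministic observers and diagnosers}

The proof maintains a set of $N/2$ cells that the device has not excluded. In each round, fast letters spread these cells out, with offsets that the device cannot store. The excluded cells receive the slow letter and take up less room. This makes up for what the device learns in the round.

\begin{theorem}\label{th_det}
Let $N\ge4800$, and consider a deterministic diagnoser for $M_{N}$ of order $m\le N/300$. There is a partition of time into consecutive intervals $I_{1},I_{2},\ldots$, each of length at most $11(N+1)$, and for every binary sequence $\beta=(\beta_{1},\beta_{2},\ldots)$ there is an infinite execution $x_{\beta}$, such that:

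$i)$ $x_{\beta}$ visits $\omega$ during $I_{j}$ if and only if $\beta_{j}=1$;

$ii)$ neither the state of the diagnoser at the end of $I_{j}$, nor whether it raises an alarm during $I_{j}$, depends on $\beta$.
\end{theorem}

\begin{proof}
By induction on $j$, we define a set $S_{j}$ of $N/2$ cells, a state $q_{j}$ of the diagnoser, and a set $\mathcal{C}_{j}$ of rounds of equal length. The interval $I_{j}$ starts right after $I_{j-1}$ and is as long as the codes of these rounds. Let $S_{1}$ be any set of $N/2$ cells, and let $q_{1}=q(0)$. Suppose that $S_{j}$ and $q_{j}$ are given.

\textbf{Choice of the speeds.} Give speed $6$ to the cells in $S_{j}$ and speed $2$ to the others. The speeds add up to $4N$. Let $D(p)$ be the sum of the speeds of the cells less than $p$. The value of $\lfloor D(p)/N\rfloor$ splits the cells into at most four intervals. One of them, say $J$, contains at least $N/8$ cells of $S_{j}$.

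Let $l=\min J$, and let $U$ be $J\cap S_{j}$ without its largest element. Then $|U|\ge N/8-1$. Define
\[
\phi_{j}(p,o)=D(p)-D(l)+o,\qquad p\in U,\ o\in[0,4].
\]
The values of $D$ at distinct cells of $S_{j}$ differ by at least $6$. Hence $\phi_{j}$ is injective. Its values are less than $N$, since every $p\in U$ is followed by another cell of $J\cap S_{j}$.

For a table $f:U\to[0,4]\times\{0,1\}$, consider the round that stops at $l$ and has the following letters: $f(p)$ for $p\in U$, $(0,0)$ for the other cells of $S_{j}$, and $\diamond$ for the remaining cells. By Lemma \ref{lem_round}, this round leads from a cell $p\in U$ to the cell $\phi_{j}(p,o)$, where $o$ is the offset of $f(p)$.

\textbf{Choice of the tables.} Start the diagnoser in $q_{j}$ at the beginning of $I_{j}$, and feed it the code of each of these $10^{|U|}$ rounds. Classify the rounds by the final state and by whether an alarm is raised. There are at most $2^{m+1}$ classes. Let $\mathcal{C}_{j}$ be a largest class, and let $q_{j+1}$ be its final state.

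Let $U_{j}$ be the set of cells $p\in U$ at which each of the ten fast letters occurs in some round of $\mathcal{C}_{j}$. Then
\[
2^{-m-1}\,10^{|U|}\le|\mathcal{C}_{j}|\le10^{|U_{j}|}\,9^{|U|-|U_{j}|}.
\]
Since $\log(10/9)>1/7$, we get $|U|-|U_{j}|\le7(m+1)$. Therefore
\[
|U_{j}|\ge\frac{N}{8}-8-\frac{7N}{300}\ge\frac{N}{10},
\]
where the last step uses $N\ge4800$. So $\phi_{j}(U_{j}\times[0,4])$ has at least $N/2$ elements. Let $S_{j+1}$ consist of any $N/2$ of them. This completes the induction.

\textbf{Choice of the executions.} Every cell of $S_{j+1}$ comes from a cell of $U_{j}\subset S_{j}$, and all the sets $S_{j}$ are finite and nonempty. By K\"onig's lemma, there are cells $p_{j}\in U_{j}$ and offsets $o_{j}$ with $p_{j+1}=\phi_{j}(p_{j},o_{j})$ for all $j\ge1$.

Given $\beta$, choose for each $j$ a round of $\mathcal{C}_{j}$ in which the letter of cell $p_{j}$ is $(o_{j},\beta_{j})$. Such a round exists by the definition of $U_{j}$, and it leads from $p_{j}$ to $p_{j+1}$. The concatenation of these rounds can therefore be read from cell $p_{1}$. Let $x_{\beta}$ be the corresponding execution of $M_{N}$. Statement $i)$ follows from Lemma \ref{lem_round} and Proposition \ref{prop_M}. Statement $ii)$ follows by induction on $j$, since the $j$-th round belongs to $\mathcal{C}_{j}$.
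\end{proof}

\begin{corollary}\label{cor_det}
For $N\ge4800$, every deterministic asymptotic diagnoser of $M_{N}$ for $\Omega=\{\omega\}$ has order greater than $N/300$. So does every deterministic asymptotic observer of $M_{N}$, with any delay.

Consequently, among current state observable FSMs with at most $n$ states that satisfy Assumptions 1 and 2, the least order of a deterministic asymptotic observer is $\Theta(n)$ in the worst case.
\end{corollary}

\begin{proof}
Suppose that the order is at most $N/300$, and apply Theorem \ref{th_det} with $\beta=(0,0,\ldots)$ and with $\beta=(1,1,\ldots)$. The first execution has no crossing and the second has infinitely many. The number of alarms is finite for both or infinite for both, which contradicts Definition \ref{def_diag}. The other statements follow from Propositions \ref{prop_rel} and \ref{prop_M}.
\end{proof}

\subsection{Randomized observers}

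Let $M$ be current state observable with transient $\tau$. For $i\in X$ and $a\in Y$, let $\sigma(i,a)$ be a fixed successor of $i$ with output $a$. If there is no such successor, $\sigma(i,a)$ is undefined. For every execution $x$, with output $y$, the following two facts hold.

\begin{description}
\item[(a)] If $t\ge\max\{\tau,1\}$, then $\sigma(x(t),y(t+1))=x(t+1)$.
\item[(b)] If $\sigma$ can be applied to some state along $y(t+1),\ldots,y(t+\tau+1)$, then the result is $x(t+\tau+1)$.
\end{description}

For (a), apply Definition \ref{def_obs} to $x(1)\ldots x(t+1)$ and to the execution in which the last state is replaced by $\sigma(x(t),y(t+1))$. For (b), the $\tau+1$ states produced form an execution by Assumption 2, and this execution has the same output as $x(t+1)\ldots x(t+\tau+1)$.

\begin{theorem}\label{th_rand}
Let $M$ satisfy Assumptions 1 and 2 and be current state observable with transient $\tau$. Then $M$ has a time-invariant randomized asymptotic observer with $n$ states. On every infinite execution, and from every initial state of the observer,
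\[
\PP\bigl(T>\tau+j(\tau+1)\bigr)\le(1-1/n)^{j}\quad\text{for all } j\ge1,\qquad\EE\,T\le\tau+n(\tau+1).
\]
\end{theorem}

\begin{proof}
Take $Q=X$, and let the observer emit its own state. Set $q(t)=\sigma(q(t-1),y(t))$ if this is defined. Otherwise let the observer jump to a uniformly random state.

Cut the steps after $\tau$ into blocks of length $\tau+1$. By (a), once the estimate is correct in a block, it is correct forever. If no jump occurs in a block, the estimate at its end is correct by (b). If a jump occurs, the first one lands on the current state with conditional probability $1/n$. Hence, given the past, each block ends with a wrong estimate with probability at most $1-1/n$. Both bounds follow.
\end{proof}

The proof only needs $x(t)$ to be fixed before the draw at step $t$. It therefore remains valid in closed loop, where the transitions of $M$ may depend on all past states of the observer. Since both initial states are arbitrary, the observer also recovers from finitely many errors in its input or in its memory.

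With more memory the observer can converge faster, and it can avoid wrong estimates altogether.

\begin{theorem}\label{th_group}
Under the hypotheses of Theorem \ref{th_rand}, for every $g\in[1,n]$ there is a time-invariant randomized observer with at most $(\tau+2)(n+1)^{g}$ states that emits only $?$ or the true state, and that satisfies
\[
\EE\,T\le(\tau+1)\bigl(1+\lceil n/g\rceil\bigr)
\]
on every infinite execution.
\end{theorem}

\begin{proof}
Split $X$ into $\lceil n/g\rceil$ groups of at most $g$ states. At time $0$, draw a group uniformly. Apply $\sigma$ to its members for $\tau+1$ steps, and discard a member when $\sigma$ is undefined. If none remains after these steps, draw a new group and repeat. Emit $?$ during this search.

If a member remains, it is the true state by (b). From then on the observer follows it with $\sigma$ and emits it, which is correct by (a). Again by (a), each draw after the first succeeds whenever the group contains the state at the time of the draw. This has probability $1/\lceil n/g\rceil$, which gives the bound on $\EE\,T$. The search uses at most $(\tau+1)(n+1)^{g}$ states, and the tracking uses $n$.
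\end{proof}

Take $1\le\tau\le n^{2}$ and $g=\lfloor m/\log(n+1)\rfloor-2$. For $3\log(n+1)\le m\le n$, we obtain an observer of order at most $m$ with
\begin{equation}\label{eq_upper}
\EE\,T=O\!\left(\frac{\tau\,n\log n}{m}\right).
\end{equation}

\subsection{Order and convergence time}\label{sec_time}

The observers above guess the state and test the guess. On $M_{N}$, no other method is much faster. The proof follows the probability that the observer's past states assign to the true key. This probability depends on the last $L$ rounds only, so small gains of information expire before they can add up.

\begin{theorem}\label{th_time}
Consider an observer of $M_{N}$ of order at most $m$, with $m\ge1$, possibly randomized and time-varying. For every $t\ge1$ there is an infinite execution on which
\[
\PP(T\le t)\le5400\,\frac{m\,(t+2N)}{N^{2}}.
\]
\end{theorem}

\begin{proof}
It is enough to prove the bound for a random execution that is independent of the random choices of the observer.

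\textbf{The execution.} Choose digits $z_{1},\ldots,z_{L}\in[0,4]$ and tables $f_{1},f_{2},\ldots$ from $[0,K-1]$ to $[0,4]$, all uniformly and independently. Let $k_{j}$ be the key with digits $z_{j}\ldots z_{j+L-1}$, where $z_{j}$ is the leading digit and
\[
z_{j+L}=f_{j}(k_{j}).
\]
Start the counter in cell $\pi(k_{1})$, and let its $j$-th round be $W(f_{j},z_{j})$. By Lemma \ref{lem_shift}, this round leads from $\pi(k_{j})$ to $\pi(k_{j+1})$. We use the corresponding execution of $M_{N}$.

\textbf{The record.} Let $q_{j}$ be the state of the observer just before round $j$. We generate $q_{j+1}$ in two stages. First, run the observer on the code of $W(f_{j},0)$ without its separator. Let $r_{j}\in Q^{5}$ list its states at the five places where the rounds $W(f_{j},z)$, $z\in[0,4]$, have their separator. Second, take the entry of $r_{j}$ selected by $z_{j}$, and run the observer from that state and time on the code of $\#$. This produces $q_{j+1}$ with the correct law. Define the record
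\[
\mathcal{G}_{j}=(q_{1},r_{1},z_{1},\ldots,q_{j-1},r_{j-1},z_{j-1},q_{j}).
\]
It determines the time at which round $j$ starts. Given $\mathcal{G}_{j}$, the table $f_{j}$ is uniform, and the pair $(f_{j},r_{j})$ is independent of $k_{j}$. Put
\[
\mu_{j}(o\mid k)=\PP\bigl(f_{j}(k)=o\mid\mathcal{G}_{j},r_{j}\bigr),\qquad
d_{j}(k)=\sum_{o=0}^{4}\mu_{j}(o\mid k)\ln\bigl(5\mu_{j}(o\mid k)\bigr)\ge0 .
\]
Given $\mathcal{G}_{j}$, the mean of $d_{j}(k)$ is the mutual information between $f_{j}(k)$ and $r_{j}$. The entries of $f_{j}$ are independent, so the sum of these informations is at most the entropy of $r_{j}$. Hence
\begin{equation}\label{eq_info}
\EE\Bigl[\sum_{k}d_{j}(k)\Bigm|\mathcal{G}_{j}\Bigr]\le5m\ln2\le4m .
\end{equation}

\textbf{The law of the key.} Let $\rho_{j}(k)=\PP(k_{j}=k\mid\mathcal{G}_{j})$. Put $\xi_{i}=\ln\bigl(5\mu_{i}(z_{i+L}\mid k_{i})\bigr)$ for $i\ge1$, and $\xi_{i}=0$ for $i\le0$. We claim that
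\begin{equation}\label{eq_post}
\rho_{j}(k_{j})=\frac{1}{K}\exp(\xi_{j-L}+\cdots+\xi_{j-1}).
\end{equation}
By the chain rule, the joint law of $\mathcal{G}_{j}$ and $k_{j}$ is a product of factors of two kinds. The factors for the $q_{i}$ and the $r_{i}$ depend only on $\mathcal{G}_{j}$. The factor for the digit $z_{i+L}$, with $1-L\le i\le j-1$, is $\mu_{i}(z_{i+L}\mid k_{i})$ if $i\ge1$ and $1/5$ otherwise. Only the $L$ factors with $i\ge j-L$ involve the digits of $k_{j}$. Their product sums to $1$ over these digits, as one sees by summing over the last digit first. So their product is $\rho_{j}(k_{j})$, which proves (\ref{eq_post}).

\textbf{A stopping time.} Cut the positive integers into blocks of $L$ consecutive indices. Let $\nu$ be the first index $i$ at which the sum of the $\xi$'s from the start of its block up to $i$ has absolute value greater than $1$. Put $\nu=\infty$ if there is no such index.

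A window of $L$ consecutive indices consists of a final part of one block and an initial part of the next. If $j\le\nu$, the sum in (\ref{eq_post}) is therefore at most $2+1$. Thus
\begin{equation}\label{eq_flat}
j\le\nu\quad\Longrightarrow\quad\rho_{j}(k_{j})\le e^{3}/K .
\end{equation}
Since $k_{j}$ and $r_{j}$ are independent given $\mathcal{G}_{j}$, (\ref{eq_info}) and (\ref{eq_flat}) give
\begin{equation}\label{eq_step}
\EE\bigl[d_{j}(k_{j})\mathbf{1}_{\{j\le\nu\}}\bigr]
\le\EE\sum_{k:\,\rho_{j}(k)\le e^{3}/K}\rho_{j}(k)\,d_{j}(k)
\le\frac{4e^{3}m}{K}.
\end{equation}

Let $\mathcal{H}_{j}=(\mathcal{G}_{j},r_{j},k_{j})$. It determines $\mathcal{H}_{i}$ and $\xi_{i}$ for all $i<j$, and hence the event $\{j\le\nu\}$. Given $\mathcal{H}_{j}$, the digit $z_{j+L}$ has law $\mu_{j}(\cdot\mid k_{j})$. Therefore
\begin{equation}\label{eq_mart}
\EE[\xi_{j}\mid\mathcal{H}_{j}]=d_{j}(k_{j}),\qquad\EE[e^{-\xi_{j}}\mid\mathcal{H}_{j}]\le1 .
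\end{equation}

Fix an integer $R\ge1$. For a block $B$, let $\lambda_{B}$ be the sum of $\xi_{j}\mathbf{1}_{\{j\le\nu\}}$ over $j\in B\cap[1,R]$. By (\ref{eq_step}), (\ref{eq_mart}) and successive conditioning,
\[
\EE\,\lambda_{B}\le\frac{4e^{3}m}{K}\,|B\cap[1,R]|,\qquad\EE\,e^{-\lambda_{B}}\le1 .
\]
The function $\lambda-1+e^{-\lambda}$ is nonnegative, and it is at least $1/e$ when $|\lambda|\ge1$. If $\nu\in B\cap[1,R]$, then $|\lambda_{B}|>1$. By Markov's inequality,
\[
\PP(\nu\in B\cap[1,R])\le e\,\EE\bigl[\lambda_{B}-1+e^{-\lambda_{B}}\bigr]\le e\,\EE\,\lambda_{B}.
\]
Summing over the blocks, we obtain
\begin{equation}\label{eq_nu}
\PP(\nu\le R)\le\frac{4e^{4}mR}{K}.
\end{equation}

\textbf{Conclusion.} The estimate emitted at the last step of round $R$ is a function of $\mathcal{G}_{R+1}$. By Proposition \ref{prop_M}, it is correct for at most one value of $k_{R+1}$. By (\ref{eq_flat}), the probability that it is correct and that $\nu>R$ is at most $e^{3}/K$. With (\ref{eq_nu}), it is correct with probability at most
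\[
\frac{4e^{4}mR+e^{3}}{K}\le\frac{240\,mR}{K}.
\]
Every round lasts more than $2K$ steps. So for $R=\lceil t/(2K)\rceil$, round $R$ ends after step $t$, and $T\le t$ implies that this estimate is correct. Hence $\PP(T\le t)\le120\,m(t+2K)/K^{2}$. The statement follows from $3N/20<K\le N$.
\end{proof}

\begin{corollary}\label{cor_time}
Let $n$ be the number of states of $M_{N}$. Let $T^{\ast}(m)$ be the infimum, over observers of order at most $m$, of the supremum of $\EE\,T$ over infinite executions. For $3\log(n+1)\le m\le cn$,
\[
c\,\frac{n^{2}}{m}\le T^{\ast}(m)\le C\,\frac{n^{2}\log^{2}n}{m}.
\]
\end{corollary}

\begin{proof}
If $m\le N/43200$, Theorem \ref{th_time} with $t=N^{2}/(21600\,m)$ gives an execution with $\PP(T\le t)\le1/2$, and hence with $\EE\,T\ge t/2$. The upper bound is (\ref{eq_upper}) with $\tau=O(n\log n)$.
\end{proof}

\section{Examples}\label{sec_ex}

\begin{example}
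(Known inputs and no disturbance) The gap between deterministic and randomized observers also appears in the classical setting, where only the initial state is unknown. Regard the twelve letters as inputs of $A_{N}$. If $i\cdot a$ is defined, the system moves there and outputs $0$. Otherwise it moves to $-1$ and outputs $1$. Any $\theta$ consecutive inputs and outputs determine the final state: an output $1$ reveals the state, and if there is no such output then Lemma \ref{lem_local} applies.

Take $N=2^{b-1}$ with $b\ge14$, so that the state is a register of $b$ bits. Given a deterministic asymptotic observer, raise an alarm when its estimate is $-1$ and the next input is marked. The proof of Theorem \ref{th_det} applies with the letters in place of their codes, all outputs being $0$. So the observer needs more than $2^{b}/600$ bits. On the other hand, consider a copy of the system that jumps to a random state whenever it predicts the wrong output. It has $b$ bits, and it converges by the proof of Theorem \ref{th_rand}.
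\end{example}

\begin{example}\label{ex_index}
(The hypotheses of Theorem \ref{th_rand} are needed) Consider an FSM with outputs $\{0,1,\mathsf{r},\mathsf{e}\}$ that performs the following passage. It chooses $k\in[1,N]$, emits $k$ arbitrary bits while counting down, and remembers the last one, $\beta$. It then emits $h\in[0,N-1]$ more bits while counting up. It emits $\mathsf{r}$ exactly $h+1$ times while counting down, and enters a state $s_{\beta}$ with output $\mathsf{e}$. This takes $O(N)$ states. The output of a complete passage determines $k$, and hence $\beta$. The machine can be completed in two ways.

$a.$ Each $s_{\beta}$ is followed by a new passage, and $X_{0}=X$. Membership in $\Omega=\{s_{1}\}$ is then known without delay after a transient, but the whole state is not.

$b.$ Each $s_{\beta}$ is absorbing, and $X_{0}$ is the set of first states of a passage. The machine is then current state observable, but Assumption 2 fails.

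Take $h=N-k$, with $k$ and the $N$ bits uniform and independent. The state of an estimator of order $m$ after these bits is independent of $k$. By the entropy inequality used for (\ref{eq_info}) and by Fano's inequality, it recovers $\beta$ with probability at least $2/3$ only if $m\ge cN$. This is the usual bound for the index problem \cite{KNR}. Almost sure convergence would make the success probability tend to $1$. So even a randomized estimator needs order $cN$, to track membership in $\Omega$ in case $a$ and to track the state in case $b$.
\end{example}

\section{Appendix: binary outputs}

\begin{proof}[Proof of Proposition \ref{prop_M}]
Give the twelve letters distinct four-bit names $b_{1}b_{2}b_{3}b_{4}$, with $b_{1}=1$ exactly for the five marked letters. The code of a letter is
\[
1\,1\,0\,b_{1}\,0\,b_{2}\,0\,b_{3}\,0\,b_{4}\,0 .
\]
The states of $M_{N}$ are the pairs $(i,u)$, where $i$ is a state of $A_{N}$ and $u$ is a nonempty prefix of the code of a letter defined at $i$. All states are initial. The output of $(i,u)$ is the last bit of $u$. There is a transition from $(i,u)$ to $(i,ub)$ whenever both are states. If $u$ is the full code of $a$, there is a transition from $(i,u)$ to $(i\cdot a,1)$. Put $\omega=(-1,1101)$. Statement $iii)$ holds by construction.

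There are at most $3+2(2+4+8+16)=63$ prefixes, so $N\le n\le126N$. Every state $(i,u)$ is reachable from $(i,1)$ and leads to some $(i',1)$. Since $A_{N}$ is strongly connected, so is $M_{N}$. This proves $i)$.

In any execution, the output pattern $11$ occurs exactly at the beginnings of the codes. Take two executions of length greater than $11(\theta+1)$ with the same output. They begin their first complete code at the same step $t_{0}\le11$, and then they spell the same $\theta$ letters. By Lemma \ref{lem_local}, they are in the same state at step $t_{0}+11\theta$. Distinct successors of a state of $M_{N}$ have distinct outputs, so the two executions agree from then on. This proves $ii)$.
\end{proof}

\section{Conclusions}

We studied the memory needed to track a current state observable machine with unknown initial state. Transient, delay and imprecision do not help a deterministic observer in the worst case: it needs, up to a constant factor, as many bits as the standard construction. Randomization restores the situation known from linear systems, with an observer of the same order as the system. The cost is a longer convergence time. On the machines $M_{N}$, the product of this time and the order is $n^{2}$ up to logarithmic factors, for orders up to $cn$.

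Two questions remain open. We did not optimize the constants, and we do not know the best constant in Corollary \ref{cor_det}. Also, the bound (\ref{eq_upper}) is shown to be nearly optimal only for transients of order $n\log n$. Transients can be quadratic in $n$, and we do not know whether an observer of order $O(\log n)$ can then need cubic time.

\begin{thebibliography}{99}

\bibitem{Bal} A. Balluchi, L. Benvenuti, M. D. Di Benedetto and A. Sangiovanni-Vincentelli. The design of dynamical observers for hybrid systems: theory and application to an automotive control problem. \emph{Automatica}, 49:915--925, 2013.

\bibitem{DD} E. De Santis and M. D. Di Benedetto. Observability and diagnosability of finite state systems: a unifying framework. \emph{Automatica}, 81:115--122, 2017. arXiv:1608.03195.

\bibitem{DM} S. Dziembowski and U. Maurer. Optimal randomizer efficiency in the bounded-storage model. \emph{J. Cryptology}, 17:5--26, 2004.

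\bibitem{FV} E. Fornasini and M. E. Valcher. Observability, reconstructibility and state observers of Boolean control networks. \emph{IEEE Trans. Automat. Control}, 58:1390--1401, 2013.

\bibitem{HPT} T. A. Henzinger, A. Prakash and K. S. Thejaswini. Resolving nondeterminism with randomness. In \emph{Proc. MFCS}, 2025.

\bibitem{KNR} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 8:21--49, 1999.

\bibitem{KS} D. Kuperberg and M. Skrzypczak. On determinisation of good-for-games automata. In \emph{Proc. ICALP}, 2015.

\bibitem{Luen} D. G. Luenberger. An introduction to observers. \emph{IEEE Trans. Automat. Control}, 16:596--602, 1971.

\bibitem{Mas} T. Masopust. Complexity of deciding detectability in discrete event systems. \emph{Automatica}, 93:257--261, 2018.

\bibitem{Mau} U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. \emph{J. Cryptology}, 5:53--66, 1992.

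\bibitem{NZ} N. Nisan and D. Zuckerman. Randomness is linear in space. \emph{J. Comput. System Sci.}, 52:43--52, 1996.

\bibitem{OW} C. M. \"Ozveren and A. S. Willsky. Observability of discrete event dynamic systems. \emph{IEEE Trans. Automat. Control}, 35:797--806, 1990.

\bibitem{Ram} P. J. Ramadge. Observability of discrete event systems. In \emph{Proc. IEEE Conference on Decision and Control}, 1986.

\bibitem{Rin} J. Rintanen. Diagnosers and diagnosability of succinct transition systems. In \emph{Proc. IJCAI}, 2007.

\bibitem{SLY} S. Shu, F. Lin and H. Ying. Detectability of discrete event systems. \emph{IEEE Trans. Automat. Control}, 52:2356--2359, 2007.

\end{thebibliography}

\end{document}
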